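\documentclass[12pt,oneside]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\brackets}[1]{\left(#1\right)}
\newcommand{\scalar}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dmu}{\,{\rm d}\mu}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem*{alg}{Algorithm}

\title{Monte Carlo methods for $L^2$-approximation\\ by induction on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
 We give a short proof of Krieg's theorem on $L^2$-approximation
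 in compactly embedded Hilbert spaces: Monte Carlo methods with $n$ function values
 attain every regularly decreasing upper bound on the singular values, up to a constant.
 For any $m$-dimensional subspace of $L^2$, an induction on $m$
 yields an explicit method with at most $3m$ function values
 whose root mean square error is at most twice
 the error of best approximation from that subspace.
\end{abstract}

\section{Introduction}

Suppose that a real or complex valued function $f$ has to be recovered
from its values at $n$ random points, whose distribution is ours to choose.
The error is measured in $L^2=L^2(D,\mathcal A,\mu)$, where $\mu$ is any measure.
All we know in advance is that $f$ belongs to the unit ball $F_\circ$
of a Hilbert space $F$ with a compact embedding into $L^2$.
A randomized algorithm $A$ is then judged by
\begin{equation*}
 e^{\rm ran}(A)=\sup_{f\in F_\circ}\brackets{\IE\norm{f-Af}_2^2}^{1/2},
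\end{equation*}
and $e(n)$ stands for the infimum of these errors over all algorithms
with at most $n$ function values.
The natural benchmark is the sequence $\sigma(1)\geq\sigma(2)\geq\dots$
of singular values of the embedding, since $\sigma(n+1)$ is the smallest
worst case error of a deterministic method with $n$ arbitrary linear measurements.

Novak \cite{novak} showed in 1992 that
\begin{equation}
 \label{lower}
 e(n)\geq \sigma(2n)/\sqrt 2 .
\end{equation}
In the opposite direction, Wasilkowski and Wo\'zniakowski \cite{ww}
transferred upper bounds of the form $n^{-p}(\ln n)^q$ from $\sigma(n)$ to $e(n)$,
losing a power of $\ln\ln n$.
Novak and Wo\'zniakowski \cite[Chapter~22]{nw} avoided this loss for $q=0$,
and Krieg \cite{krieg} removed it altogether.
He calls $L:\IN\to(0,\infty)$ \emph{regularly decreasing}
if, for some $r\geq 0$,
\begin{equation}
 \label{regular}
 L(k)\geq 2^{-r}L(j)\qquad\text{for all}\quad j\leq k\leq 2j .
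\end{equation}
With $x_n\preccurlyeq y_n$ meaning that $x_n\leq Cy_n$ for some constant $C$
and all large $n$, his main result reads as follows.

\begin{thm}[Krieg]
 \label{order thm}
 For every regularly decreasing $L$, the relation
 $\sigma(n)\preccurlyeq L(n)$ implies $e(n)\preccurlyeq L(n)$.
\end{thm}

The full version of the result comes with an explicit algorithm
and an error bound for every $n$. We prove it in the following form.
The algorithm $A_n$ is defined in Section~\ref{main section}.
It is linear, uses at most $n$ function values, and depends neither on $L$ nor on $r$.

\begin{thm}
 \label{explicit thm}
 Let $L:\IN\to(0,\infty)$ satisfy \eqref{regular}
 and let $\sigma(n)\leq L(n)$ for all $n\in\IN$. Then
 \begin{equation*}
  e^{\rm ran}(A_n)\leq 2^{2r+1}L(n)\qquad\text{for all}\quad n\in\IN .
 \end{equation*}
\end{thm}

This is \cite[Theorem~2]{krieg} with a different algorithm.
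The algorithm there has to be tuned to $r$,
and its constant is $c_r=2^{r\lceil 2r+3\rceil+1}\geq 2^{2r+1}$.

Two routes to such results are known, see the survey
of Krieg and Ullrich \cite[Section~7]{ku}.
\begin{itemize}
 \item The multilevel method of \cite{ww,krieg} estimates the coefficients
 of successive residuals by Monte Carlo sums.
 One bounds the variances of these sums and then balances
 the number of coefficients and the number of nodes on each level
 against the decay of $L$.
 \item Weighted least squares methods compete with the best approximation
 from a single subspace and need no decay condition.
 They require a lower bound on the spectrum of a random Gram matrix.
 For a sample size proportional to the dimension, Cohen and Dolbeault \cite{cd}
 derive it from the solution of the Kadison--Singer problem.
 Chen and Price \cite{cp} and Chkifa and Dolbeault \cite{chd}
 use randomized versions of the barrier method of Batson, Spielman and Srivastava.
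\end{itemize}
Our proof needs neither the balancing of levels nor any spectral estimate.
We expand one square and use induction on the dimension.
Nevertheless, we arrive at a statement of the second, stronger kind.

\begin{thm}
 \label{subspace thm}
 Let $V$ be an $m$-dimensional subspace of $L^2$.
 The linear randomized algorithm $M_V:L^2\to V$ from Section~\ref{main section}
 uses at most $3m$ function values and satisfies
 \begin{equation*}
  \IE\norm{f-M_Vf}_2^2\leq 4\min_{v\in V}\norm{f-v}_2^2
  \qquad\text{for all}\quad f\in L^2 .
 \end{equation*}
\end{thm}

The idea is that one function value reduces the problem to a subspace of
dimension $m-1$ at the price of a factor $1+1/m$,
and that two more function values win this factor back.
Theorems~\ref{order thm} and \ref{explicit thm} follow by taking
$m=\lfloor n/3\rfloor$.

Up to the constants, Theorem~\ref{subspace thm} is known from the papers above.
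For instance, \cite[Theorem~1.1]{chd} gives the factor
$1+(1-\sqrt{(m-1)/n})^{-2}$ with $n$ function values.
For $n=3m$ and large $m$ this is about $6.6$, but in contrast to our bound
it is available for every $n\geq m$.
The two kinds of steps in our induction are also known separately,
one from determinantal sampling and one from the randomized Kaczmarz method,
see Remark~\ref{origin remark}.
What appears to be new is that they can be nested so that their effects cancel.

The nodes of $A_n$ are not independent, whereas those in \cite{krieg} are.
Section~\ref{independent section} shows that our one lemma
also gives Krieg's bound with independent nodes.
That section is not needed for the three theorems above.

\section{The Setting}
\label{setting section}

We write $\scalar{f}{g}_2=\int_D f\overline g\dmu$, and $\dist(f,V)$
is the distance in $L^2$ from $f$ to a subspace $V$.
The singular value decomposition of the embedding $F\hookrightarrow L^2$
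provides an orthonormal system $b_1,b_2,\dots$ in $L^2$, of cardinality $N=\dim F\geq 1$,
such that the functions $\sigma(j)b_j$ form an orthonormal basis of $F$.
If $N$ is finite, we put $\sigma(j)=0$ for $j>N$.
Let $V_m$ be the span of the $b_j$ with $j\leq \min\{m,N\}$.
Each $f\in F_\circ$ has the form $\sum_j a_j\sigma(j)b_j$ with $\sum_j\abs{a_j}^2\leq 1$, and so
\begin{equation}
 \label{tail}
 \dist(f,V_m)\leq\sigma(m+1)\qquad\text{for all}\quad f\in F_\circ,\ m\in\IN_0 .
\end{equation}
No other property of $F$ enters the upper bounds.

Now let $V$ be any subspace of $L^2$ of dimension $m\in\IN$
and let $P$ be the orthogonal projection onto $V$.
We fix measurable representatives of an orthonormal basis
$\varphi_1,\dots,\varphi_m$, so that the elements of $V$, and of all its subspaces,
are defined everywhere on $D$. For $x\in D$, the function
$k_x=\sum_{j=1}^m\overline{\varphi_j(x)}\,\varphi_j\in V$ satisfies
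\begin{equation}
 \label{kernel}
 \scalar{g}{k_x}_2=(Pg)(x)\quad\text{for}\quad g\in L^2,
 \qquad
 \norm{k_x}_2^2=k_x(x)=\sum_{j=1}^m\abs{\varphi_j(x)}^2 .
\end{equation}
The first identity shows that $k_x$ is the same for all orthonormal bases.
By the second one, $u(x)=k_x(x)/m$ is a probability density with respect to $\mu$.
We call the corresponding distribution $\mu_V$.

\section{A Recursive Method for Approximation}
\label{main section}

For a point $x$ with $u(x)>0$, we define the \emph{correction} at $x$ within $V$
and a subspace of $V$ by
\begin{equation*}
 R_xg=g-\frac{g(x)}{k_x(x)}\,k_x,
 \qquad
 W_x=\{v\in V: v(x)=0\}.
\end{equation*}
The linear map $R_x$ subtracts an element of $V$ from $g$
such that the result vanishes at $x$.
In particular, it maps $V$ into $W_x$, which has dimension $m-1$.
Our method consists of corrections only. We describe it through its residual $S_Vf$.

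\begin{alg}
 For finite-dimensional $V$, let $M_Vf=f-S_Vf$,
 where the random linear map $S_V$ is defined recursively.
 \begin{itemize}
  \item If $V=\{0\}$, then $S_V$ is the identity.
  \item Otherwise, draw $X,Y,Z$ independently from $\mu_V$,
  generate $S_{W_X}$ with fresh randomness, and put
  \begin{equation*}
   S_V=R_Z\,R_Y\,S_{W_X}\,R_X ,
  \end{equation*}
  where the three displayed corrections are taken within $V$.
 \end{itemize}
 For $n\in\IN$, let $A_n=M_{V_m}$ with $m=\lfloor n/3\rfloor$.
\end{alg}

Thus $S_V$ is a product of $3\dim V$ corrections.
Each of them is applied to a function $f-v$ with an already computed $v\in V$,
and so it costs one value of $f$.
Hence $M_V$ maps into $V$ and needs at most $3\dim V$ function values,
and $A_n$ needs at most $n$.
A single correction has the following effect.

\begin{lemma}
 \label{step lemma}
 Let $\dim V=m\geq 1$, let $g\in L^2$ and $\delta=\dist(g,V)$.
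 If $X$ has distribution $\mu_V$, then
 \begin{equation*}
  \IE\norm{R_Xg}_2^2-2\delta^2
  \leq\brackets{1-\frac1m}\brackets{\norm{g}_2^2-2\delta^2}.
 \end{equation*}
\end{lemma}

\begin{proof}
 We expand the square and use \eqref{kernel} to get
 \begin{equation*}
  \norm{R_xg}_2^2=\norm{g}_2^2
  +\frac{\abs{g(x)}^2-2\operatorname{Re}\big((Pg)(x)\,\overline{g(x)}\big)}{m\,u(x)} .
 \end{equation*}
 Multiply by $u(x)$ and integrate over $\{u>0\}$.
 Since $Pg$ vanishes outside this set,
 \begin{equation*}
  \IE\norm{R_Xg}_2^2\leq\norm{g}_2^2+\frac{\norm{g}_2^2-2\norm{Pg}_2^2}{m}.
 \end{equation*}
 It remains to insert $\norm{Pg}_2^2=\norm{g}_2^2-\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{subspace thm}]
 Put $\delta=\dist(f,V)$. We show $\IE\norm{S_Vf}_2^2\leq 4\delta^2$
 for all $V$ and $f$ by induction on $m$.
 For $m=0$, the left hand side equals $\delta^2$. Let $m\geq 1$.

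 Since $R_XPf\in W_X$, we have $\dist(R_Xf,W_X)\leq\norm{R_X(f-Pf)}_2$.
 Given $X$, the induction hypothesis applies to the space $W_X$ and the function $R_Xf$.
 Therefore $g=S_{W_X}R_Xf$ satisfies
 \begin{equation*}
  \IE\norm{g}_2^2\leq 4\,\IE\norm{R_X(f-Pf)}_2^2\leq 4\brackets{1+\frac1m}\delta^2 ,
 \end{equation*}
 where the second inequality is Lemma~\ref{step lemma} for $f-Pf$,
 whose norm and distance to $V$ both equal $\delta$.

 The functions $g$ and $R_Yg$ lie in $f+V$, so they have distance $\delta$ to $V$ as well.
 As $g$, $Y$ and $Z$ are independent, two more applications of Lemma~\ref{step lemma} give
 \begin{equation*}
  \IE\norm{R_ZR_Yg}_2^2-2\delta^2
  \leq\brackets{1-\frac1m}^2\brackets{\IE\norm{g}_2^2-2\delta^2}
  \leq\brackets{1-\frac1m}^2\brackets{1+\frac2m}2\delta^2 .
 \end{equation*}
 By $1+t\leq e^t$, the right hand side is at most $2\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{order thm} and \ref{explicit thm}]
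 For $m=\lfloor n/3\rfloor$ we have $m+1\leq n\leq 4(m+1)$.
 Theorem~\ref{subspace thm}, the bound \eqref{tail}
 and two applications of \eqref{regular} yield
 \begin{equation}
  \label{final}
  e^{\rm ran}(A_n)\leq 2\sigma(m+1)\leq 2L(m+1)\leq 2^{2r+1}L(n).
 \end{equation}
 This is Theorem~\ref{explicit thm}.
 If we only know that $\sigma(n)\preccurlyeq L(n)$, then the positivity of $L$
 gives a constant $C>0$ with $\sigma(n)\leq CL(n)$ for all $n$,
 and we apply Theorem~\ref{explicit thm} to $CL$.
\end{proof}

The first inequality in \eqref{final} holds however the singular values decay.
If they decay regularly, Novak's bound \eqref{lower}
shows that no method is much better than $A_n$.

\begin{cor}
 Let $r\geq 0$ and $\sigma(2n)\geq 2^{-r}\sigma(n)$ for all $n\in\IN$. Then
 \begin{equation*}
  e^{\rm ran}(A_n)\leq 2^{3r+3/2}\,e(n)\qquad\text{for all}\quad n\in\IN .
 \end{equation*}
\end{cor}

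\begin{proof}
 With $m=\lfloor n/3\rfloor$, we have
 $\sigma(m+1)\leq 8^r\sigma(8m+8)\leq 8^r\sigma(2n)\leq 8^r\sqrt2\,e(n)$.
\end{proof}

\begin{ex}[Mixed smoothness on the torus]
 Let $D=[0,1]^d$ be the torus with the Lebesgue measure and let $F$ be the
 Sobolev space with
 $\norm{f}_F^2=\sum_{\norm{\alpha}_\infty\leq r}\norm{\partial^\alpha f}_2^2$,
 where $r\in\IN$.
 With $p=r/(2+\ln d)$, one has $\sigma(n)\leq(2/n)^p$ for all $n$,
 see \cite[Example~1]{krieg}. Hence
 \begin{equation*}
  e^{\rm ran}(A_n)\leq 2\,(6/n)^p\qquad\text{for all}\quad n\in\IN .
 \end{equation*}
 The bound for the multilevel method has $2^{\lceil 2p+4\rceil}$ in place of $6$.
\end{ex}

\begin{rem}[Implementation and measurability]
 If $K(y,z)=k_z(y)$ is the kernel of $V$, then the kernel of $W_x$,
 the orthogonal complement of $k_x$ in $V$, is
 \begin{equation*}
  K(y,z)-\frac{K(y,x)K(x,z)}{K(x,x)} .
 \end{equation*}
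 All sampling densities and corrections in the recursion are obtained
 by repeating this update. The nodes do not depend on $f$ and can be drawn in advance.
 The formula also shows that the densities, the coefficients of $M_Vf$,
 and hence the error, are jointly measurable functions of the nodes.
 All nodes lie in $\{u>0\}$, where $\mu$ is $\sigma$-finite,
 so the iterated expectations above are covered by Tonelli's theorem.
 Finally, each node has a density with respect to $\mu$.
 Two representatives of $f$ therefore give the same output almost surely.
\end{rem}

\begin{rem}[Origin of the ingredients]
 \label{origin remark}
 The correction $R_X$ is a step of the randomized Kaczmarz method
 of Strohmer and Vershynin \cite{sv}.
 Lemma~\ref{step lemma} is the usual estimate for inconsistent systems,
 here with orthonormal columns, see Needell \cite{needell} and Zouzias and Freris \cite{zf}.
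 One can also view $R_X$ as the step from \cite{ww,krieg} with a single node,
 damped by $1/m$. Damped steps with this sampling density
 are studied by Gruhlke, Nouy and Trunschke \cite{gnt}.

 The repeated passage from $V$ to $W_X$ is the sampling procedure
 for determinantal processes of Hough, Krishnapur, Peres and Vir\'ag \cite{hkpv}.
 Without $R_Y$ and $R_Z$, our method would interpolate at these nodes,
 an idea that goes back to Ermakov and Zolotukhin \cite{ez}.
 The factors $1+1/k$ for $k=1,\dots,m$ would then multiply to $m+1$.
 This is the known bound for volume sampling by Derezi\'nski and Warmuth \cite{dw}
 and for adaptive randomized pivoting by Cortinovis and Kressner \cite{ck};
 see Epperly \cite{epperly} for the connection between the two.
 The order in which we visit the subspaces is that of a multigrid V-cycle.
\end{rem}

\section{A Method with Independent Nodes}
\label{independent section}

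If the order $r$ is known, the fixed spaces $V_1\subset V_2\subset\dots$
can take the place of the random subspaces.
The nodes then become independent, with the same kind of densities as in \cite{krieg}.
Stochastic gradient methods on growing spaces are also used in nonparametric regression,
see Zhang and Simon \cite{zs}.

\begin{alg}
 For $r\geq 0$ and $n\in\IN$, put $s=\lceil 2r+1\rceil$ and $m=\lfloor n/s\rfloor$.
 Let $g_0=f$. For $k=1,\dots,m$, obtain $g_k$ from $g_{k-1}$ by $s$ corrections within $V_k$
 at nodes with distribution $\mu_{V_k}$, all nodes being independent.
 Return $B_n^rf=f-g_m$.
\end{alg}

This method uses $sm\leq n$ function values.

\begin{thm}
 Under the assumptions of Theorem~\ref{explicit thm}, we have
 \begin{equation*}
  e^{\rm ran}(B_n^r)\leq\sqrt{2s}\,(4s)^r L(n)\leq c_r\,L(n)
  \qquad\text{for all}\quad n\in\IN .
 \end{equation*}
\end{thm}

\begin{proof}
 Iterating \eqref{regular} gives $\sigma(k)\leq L(k)\leq(2n/k)^rL(n)$ for $k\leq n$.
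 If $m=0$, then $n<s$ and the error is $\sigma(1)\leq(2s)^rL(n)$.
 So let $m\geq 1$, $f\in F_\circ$ and $E_k=\IE\norm{g_k}_2^2$.
 All residuals in stage $k$ lie in $f+V_k$.
 By Lemma~\ref{step lemma} and \eqref{tail},
 \begin{equation*}
  E_k\leq\brackets{1-\frac1k}^sE_{k-1}+\frac{2s}{k}\,\sigma(k+1)^2 .
 \end{equation*}
 This includes the case $k>N$, where $f\in V_k$ and $1-1/N\leq 1-1/k$.
 After multiplication by $k^s$, these inequalities telescope to
 \begin{equation*}
  E_m\leq\frac{2s}{m}\sum_{k=1}^m\brackets{\frac km}^{s-1}\sigma(k+1)^2
  \leq 2s\brackets{\frac{2n}{m}}^{2r}L(n)^2,
 \end{equation*}
 where we used $s-1\geq 2r$. Since $n\leq 2sm$, the first inequality follows.
 For the second one, $2s\leq 2^s$ and $s\leq 2r+2$ give
 $\sqrt{2s}\,(4s)^r\leq 2^{s/2+r(s+1)}\leq 2^{r(s+2)+1}=c_r$.
\end{proof}

\end{document}
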